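# The exact minimax risk of linear discriminant analysis for functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic minimax prediction risk, including its constant, of linear discriminant analysis for bounded functional data. Sun (2022) proved that penalized optimal scoring has risk $O_p(n^{-1/(1+\theta)})$ when the discriminant direction lies in a second-order Sobolev space and the effective dimension grows with exponent $\theta$. We show that the problem has two regimes. For $\theta<1/5$, the minimax risk has this order and a Pinsker-type constant with an inflated noise level. For $\theta>1/5$, or with no condition on the effective dimension, it is asymptotic to a constant times $n^{-5/6}$. This second constant is given by a scalar variational formula in which the noise level varies with frequency. A single data-driven estimator attains both constants, and at each fixed distribution its risk is of smaller order than the minimax rate. The results extend to multivariate functional data.

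## 1 Introduction

### 1.1 Background: functional discriminant analysis

Functional linear discriminant analysis classifies a random curve by projecting it onto one direction (Delaigle & Hall, 2012). Optimal scoring estimates this direction by a penalized regression of the coded labels on the curves (Hastie, Buja & Tibshirani, 1995).

Theorem 2.1 of Sun (2022), whose proof follows Lila, Zhang & Rane (2021), bounds the out-of-sample prediction risk of this estimator by $O_p(n^{-1/(1+\theta)})$. The penalty is tuned using $\theta$, the constant is unspecified, and no lower bound is given. We ask for the smallest risk that any estimator can guarantee in this setting.

### 1.2 Rates and constants in the literature

The rate $n^{-1/(1+\theta)}$ is familiar from functional linear regression (Cai & Yuan, 2012; Tong & Ng, 2018). For Gaussian classes, minimax rates of misclassification were studied by Gadat, Gerchinovitz & Marteau (2020) and Wang et al. (2021).

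Exact constants originate with Pinsker (1980). Efromovich & Pinsker (1996) treated heteroscedastic regression. Closest to our work is Meister (2011), who obtained a sharp constant for slope estimation in functional linear regression with independent errors and an unknown design distribution.

These results on constants assume a correct regression model. In optimal scoring the linear model is generally wrong, and the residual depends on the curve. Shamir (2015) and Vaškevičius & Zhivotovskiy (2023) showed in finite dimension that rare observations of high leverage then make linear prediction harder. Our lower bound uses this idea. To our knowledge, the exact constant in the functional problem has not been determined before.

Section 2 presents the estimator and the main theorem, and Section 3 treats several functional predictors. Two deterministic lemmas are derived in Appendix A. The upper bound is proved in Appendix B and the lower bound in Appendix C.

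### 1.3 Setup and Notation

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathcal L^2=\mathcal L^2[0,1]$ and $Y\in\{-1,1\}$. Let $L_C=E[X\otimes X]$. The discriminant direction $\beta_0$ solves
$$L_C\beta_0=E[YX],$$
and the out-of-sample risk of a direction $\beta$ is
$$\mathcal E(\beta)=E^*\langle X^*,\beta-\beta_0\rangle^2,$$
where $E^*$ averages over an independent test observation.

If $EX=0$, with class probabilities $\pi_0,\pi_1$ and class means $\mu_0,\mu_1$, then $E[YX]=2\pi_0\pi_1(\mu_1-\mu_0)$. Thus $\beta_0$ is $2\sqrt{\pi_0\pi_1}$ times the direction in Appendix B of Sun (2022). This factor equals one for balanced classes and can otherwise be estimated with squared error $O_p(1/n)$.

Let $L_K$ be a kernel operator with an orthonormal eigenbasis $(\psi_k)$ and eigenvalues
$$\zeta_1\ge\zeta_2\ge\dots>0,\qquad \zeta_k\sim zk^{-\eta},\qquad z,\eta>0.$$
The hypothesis space $\mathcal H$ has norm $\|\beta\|_{\mathcal H}^2=\sum_k\langle\beta,\psi_k\rangle^2/\zeta_k$.

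Sun (2022) uses the Sobolev norm $\|\beta\|_{\mathcal H}^2=\|\beta''\|^2+\epsilon\|\beta\|^2$ with $\epsilon>0$. The numbers $\zeta_k^{-1}-\epsilon$ are then the eigenvalues of the fourth derivative with free boundary conditions, so
$$\zeta_1=1/\epsilon,\qquad z=\pi^{-4},\qquad \eta=4.$$

We write $\tau_k(\cdot)$ for the $k$th largest eigenvalue of an operator. The sandwich operator and its effective dimension are
$$T=L_K^{1/2}L_CL_K^{1/2},\qquad D(\lambda)=\sum_k\frac{\tau_k}{\tau_k+\lambda},\qquad \tau_k=\tau_k(T).$$

Finally, let $g(t)=(1-t^{-1/2})_+^2$, with $g(0)=0$. Differentiation gives, for $s,t>0$,
$$\sup_{y\ge0}\Big\{\frac{sy}{s+y}-\frac yt\Big\}=s\,g(t).\tag{1}$$

### 1.4 Boundedness and the effective dimension

Put $\theta_*=1/(1+\eta)$, which is $1/5$ in the Sobolev case.

**Lemma 1.1** If $\|X\|\le M$ almost surely, then $D(\lambda)\le c_*\lambda^{-\theta_*}$ for all $\lambda>0$, where $c_*$ depends only on $M$ and $L_K$.

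The proof is in Appendix A.1. This elementary fact explains why the rate stops deteriorating at $\theta_*$. Finding the constant takes more work, because beyond $\theta_*$ the single bound on $\|X\|$ limits both the size of the residuals and the number of directions that must be estimated.

## 2 Univariate functional data

### 2.1 Rationale for a matrix filter

Consider estimating $f\in\mathbb R^d$ from $Tf+\text{noise}$ under the loss $\|T^{1/2}(\hat f-f)\|^2$. In a misspecified regression, the noise has covariance $S/n$, where $S$ is the second moment of the predictor weighted by the squared residual (White, 1980).

Multiplying the observation by $T^{-1/2}GT^{-1/2}$ gives squared bias at most $\lambda\|f\|^2$ whenever $\|(I-G)T^{1/2}\|_{op}^2\le\lambda$. The smallest variance under this constraint is $\Phi_\lambda(T,S)/n$, where
$$\Phi_\lambda(T,S)=\min\Big\{\operatorname{tr}\big(GT^{-1/2}ST^{-1/2}G^*\big):\ \|(I-G)T^{1/2}\|_{op}^2\le\lambda\Big\}.\tag{2}$$
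Such convex programs are classical in minimax linear estimation (Pilz, 1986); see Liu et al. (2025) for a recent use. When $S=T$, the solution is Pinsker's filter.

In our problem $T$, $S$ and $L_K$ need not commute. The following lemma nevertheless bounds (2) by a sum of scalar problems.

**Lemma 2.1** Let $T\succ0$ and $S,Q\succeq0$ be $d\times d$ matrices. Suppose that $0\le w_1\le\dots\le w_d$ and $F_1,\dots,F_d\ge0$ satisfy
$$g(t)S-w_kt\,Q\preceq F_kT\qquad\text{for all }t>0\text{ and all }k.$$
Then, for every $\lambda>0$,
$$\Phi_\lambda(T,S)\le\sum_{k=1}^dF_k+\frac1\lambda\sum_{k=1}^dw_k\tau_k(Q).$$

The proof is in Appendix A.2.

### 2.2 Regularized estimation with an estimated filter

Let $\ell=\lceil\log n\rceil$. Obtain $L_\ell$ from $L_K$ by multiplying its first $\ell$ eigenvalues by $\ell$, and put $Z_i=L_\ell^{1/2}X_i$. This leaves the smoothest components almost unpenalized.

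Split the sample into $I_1,I_2,I_3$, where $|I_1|=|I_3|=m=\lceil n/\ell\rceil$ and $|I_2|=n_2=n-2m$. Steps 1 to 3 are carried out for each $\lambda\in\{1/n,2/n,\dots,1\}$.

**Step 1. Pilot estimate.** On $I_1$, compute the penalized optimal scoring estimate and its residual-weighted second moment:
$$\hat T=\frac1m\sum_{I_1}Z_i\otimes Z_i,\qquad \tilde f=(\hat T+\lambda)^{-1}\frac1m\sum_{I_1}Y_iZ_i,$$
$$\hat S=\frac1m\sum_{I_1}(Y_i-\langle Z_i,\tilde f\rangle)^2Z_i\otimes Z_i.$$

**Step 2. Filter.** Let $\mathcal U$ be the span of the eigenfunctions of $\hat T$ with eigenvalue above $\lambda$, and let $\Pi$ be the projection onto it. A subscript $\mathcal U$ denotes compression to this space. Put $W=\hat T_{\mathcal U}^{-1/2}\Pi$. Let $\hat G$ be the minimizer of least Frobenius norm in $\Phi_\lambda(\hat T_{\mathcal U},\hat S_{\mathcal U})$.

**Step 3. Correction.** Set
$$\hat f_\lambda=W\hat GW\Big[\hat T\tilde f+\frac1{n_2}\sum_{I_2}(Y_i-\langle Z_i,\tilde f\rangle)Z_i\Big].$$

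**Step 4. Validation.** Among $0$ and those $\hat f_\lambda$ with $\|\hat f_\lambda\|\le\ell$, let $\hat f$ minimize $\sum_{I_3}(Y_i-\langle Z_i,f\rangle)^2$. The estimate is $\hat\beta=L_\ell^{1/2}\hat f$.

The procedure depends only on the data and the kernel.

### 2.3 Theory

Fix $M,R,c>0$ and $0<\theta\le1$, and put $\kappa=M\sqrt{\zeta_1}$.

**Assumption 1.** $\|X\|\le M$ almost surely.

**Assumption 2.** There is a discriminant direction with $\|\beta_0\|_{\mathcal H}\le R$.

**Assumption 3.** $D(\lambda)\le1+c\lambda^{-\theta}$ for all $\lambda>0$.

These are the assumptions of Sun (2022) with the constants named. The added $1$ keeps $c$ from restricting the largest eigenvalue. It can be absorbed by replacing $c$ with $c+\kappa^{2\theta}$, because $D(\lambda)\le\kappa^2/\lambda$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1 and 2, and let $\mathcal P_\theta$ be the subset that also satisfies Assumption 3. Note that $\mathcal P=\mathcal P_1$ when $c\ge\kappa^2$. Put
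$$\vartheta=\min(\theta,\theta_*),\qquad\rho_n=n^{-1/(1+\vartheta)}.$$
The constant is built from a function $A(B)$, $B>0$, which has a different form in each regime.

**Case 1: $\theta<\theta_*$.** Define
$$A(B)=c\,\Lambda_\theta(1+B)^2,\qquad \Lambda_\theta=\sup\frac{\sum_ig(t_i)}{\sup_{x>0}x^\theta\sum_it_i/(t_i+x)},$$
where the outer supremum is over nonempty finite lists of positive numbers $t_i$.

**Case 2: $\theta>\theta_*$.** Let $\Gamma(B)$ be the compact interval of those $\gamma$ for which $1+\gamma v(1+v)\ge0$ on $[-B,B]$. For $\gamma\in\Gamma(B)$, put
$$p_\gamma(v)=\frac{1+\gamma v(1+v)}{1-v^2/B^2},\qquad F_\gamma(w)=\sup_{|v|<B,\ t\ge0}\big\{(1+v)^2g(t)-wt\,p_\gamma(v)\big\}.$$
Define
$$H(B)=\inf_{\gamma\in\Gamma(B)}\int_0^\infty F_\gamma(x^\eta)\,dx,\qquad A(B)=\min_{\alpha>0}\big\{\alpha M^2+(z/\alpha)^{1/\eta}H(B)\big\}.$$

In both cases $A$ is positive, and bounded on bounded sets. In Case 1, $0<\Lambda_\theta\le1$ because $g(t)\le t/(1+t)$. In Case 2, $F_\gamma(w)\ge(1/4-4w)_+$, while $F_0$ is at most $(1+B)^2$ and vanishes for $w\ge(1+B)^2$.

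Finally, let
$$\begin{aligned}\mathsf C&=\sup_{0<r<R}\ \inf_{\lambda>0}\big\{\lambda(R^2-r^2)+A(\kappa r)\lambda^{-\vartheta}\big\}\\&=(1+\vartheta)\sup_{0<r<R}\big\{\vartheta^{-\vartheta}(R^2-r^2)^\vartheta A(\kappa r)\big\}^{1/(1+\vartheta)}.\end{aligned}\tag{3}$$

**Theorem 2.1** Let $\hat\beta$ be the estimate of Section 2.2, and let $\tilde\beta$ range over all estimators with values in $\mathcal L^2$.

(a) If $\theta\ne\theta_*$, then
$$\boxed{\lim_{n\to\infty}\rho_n^{-1}\inf_{\tilde\beta}\sup_{\mathcal P_\theta}E\,\mathcal E(\tilde\beta)=\lim_{n\to\infty}\rho_n^{-1}\sup_{\mathcal P_\theta}E\,\mathcal E(\hat\beta)=\mathsf C.}$$
In Case 2 the rate and constant do not depend on $c$ or $\theta$, and the same statement holds over $\mathcal P$.

(b) If $\theta=\theta_*$, both risks in (a) are of exact order $\rho_n$.

(c) For each fixed law in $\mathcal P_\theta$, $E\,\mathcal E(\hat\beta)=o(\rho_n)$.

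The lower bounds in (a) and (b) hold even among laws with balanced classes, $EX=0$ and a common within-class covariance.

In the Sobolev setting, Assumptions 1 and 2 alone therefore give
$$\boxed{\inf_{\tilde\beta}\sup_{\mathcal P}E\,\mathcal E(\tilde\beta)\sim3\sup_{0<r<R}\left(\frac{M\sqrt{R^2-r^2}\;H(\kappa r)^2}{2\pi^2}\right)^{1/3}n^{-5/6}.}\tag{4}$$

The least favorable laws explain formula (3). A part of $\beta_0$ of norm $r$ is smooth and easy to estimate, but it creates residuals $1+v$ with $|v|\le\kappa r$. The remaining squared norm $R^2-r^2$ is spread over high frequencies, which must be estimated against those residuals.

In Case 1, all high frequencies can be placed on rare curves with nearly the largest possible residual. In Case 2 they cannot. A curve with residual $1+v$ has only $M^2\{1-v^2/(\kappa r)^2\}$ of squared norm left for high frequencies, and the normal equations force $E[v(1+v)]=0$. The function $p_\gamma$ combines these two restrictions.

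Sun (2022) observed that the dependence between residual and predictor does not affect the rate. Theorem 2.1 gives its effect on the constant. In Case 1, for example, the supremum in (3) strictly exceeds its limit at $r=0$, which corresponds to unit noise variance.

## 3 Multivariate functional data

The proofs use only that $\mathcal L^2$ is a separable Hilbert space and that $\zeta_k\sim zk^{-\eta}$. Theorem 2.1 therefore applies to $p$ functional predictors, for fixed $p$, with $M$ and $R$ bounding the norms in the product spaces. Under the additive Sobolev penalty, each eigenvalue is repeated $p$ times. Hence $z=(p/\pi)^4$, and the right side of (4) is multiplied by $p^{2/3}$.

The theorem also applies to functions on a closed surface $\mathcal M$ with the Laplace–Beltrami penalty of Lila, Zhang & Rane (2021). Weyl's law gives $\eta=2$ and $z=(\operatorname{area}(\mathcal M)/4\pi)^2$. The threshold is then $\theta_*=1/3$, and the minimax risk without Assumption 3 is asymptotic to $\mathsf Cn^{-3/4}$.

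## 4 Conclusion & Discussion

We obtained the exact minimax risk for every $\theta\ne\theta_*$, and for the class with no condition on the effective dimension. At $\theta=\theta_*$, Lemma 1.1 shows that the Case 2 constant applies when $c\ge c_*$. For smaller $c$ we have determined only the rate.

The optimal estimator uses penalized optimal scoring as a pilot and then corrects it. We do not claim that the pilot alone attains the constant. The results are asymptotic and concern prediction risk, as in Sun (2022), rather than misclassification error.

## Appendix A Derivations

### A.1 Lemma 1.1

Since $\operatorname{tr}L_C\le M^2$, we have $\tau_k(L_C)\le M^2/k$. Apply the singular value inequality $s_{2k-1}(A_1A_2)\le s_k(A_1)s_k(A_2)$ to $L_C^{1/2}L_K^{1/2}$. It gives $\tau_{2k-1}\le M^2\zeta_k/k$, so $\tau_k\le C_1k^{-1-\eta}$ for a constant $C_1$. Therefore
$$D(\lambda)\le\int_0^\infty\min(1,C_1x^{-1-\eta}/\lambda)\,dx=c_*\lambda^{-\theta_*}.\qquad\square$$

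### A.2 Lemma 2.1

Dividing $T,S,Q$ by $\lambda$, we may take $\lambda=1$. We may also assume that $S,Q\succ0$ and $w_1>0$. Indeed, adding $\varepsilon T$ to $S$ and $Q$, and $\varepsilon$ to each $w_k$ and $F_k$, preserves the hypothesis, and we can then let $\varepsilon\to0$.

**Step 1. Duality.** Put $\tilde S=T^{-1/2}ST^{-1/2}$ and $\tilde Q=T^{-1/2}QT^{-1/2}$. The constraint in (2) is
$$T^{1/2}(I-G)^*(I-G)T^{1/2}\preceq I.$$
It is matrix convex and holds strictly at $G=I$. With $\Theta=T^{1/2}VT^{1/2}$, Lagrange duality gives
$$\begin{aligned}\Phi_1(T,S)&=\sup_{V\succ0}\min_G\big\{\operatorname{tr}(G\tilde SG^*)+\operatorname{tr}((I-G)\Theta(I-G)^*)-\operatorname{tr}V\big\}\\&=\sup_{V\succ0}\big\{\operatorname{tr}[(\Theta^{-1}+\tilde S^{-1})^{-1}]-\operatorname{tr}V\big\}.\end{aligned}\tag{5}$$
Fix $V$. Let $y_1\ge\dots\ge y_d>0$ be the eigenvalues of $VQ$, which are also those of $\Theta\tilde Q$.

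**Step 2. One eigenvalue at a time.** Diagonalize the quadratic forms $\tilde Q$ and $\Theta^{-1}$ simultaneously. This gives a subspace of dimension $d-k+1$ on which $\langle\tilde Qe,e\rangle\le y_k\langle\Theta^{-1}e,e\rangle$.

For a unit vector $e$ in that subspace, put $s=\langle\tilde Se,e\rangle$ and $p=\langle\tilde Qe,e\rangle$. Then
$$\langle(\Theta^{-1}+\tilde S^{-1})e,e\rangle\ge p/y_k+1/s.$$
By (1) and the hypothesis, for every $t>0$,
$$\Big(\frac p{y_k}+\frac1s\Big)^{-1}\le s\,g(t)+\frac{y_k}{pt}\le F_k+w_kpt+\frac{y_k}{pt}.$$
The minimum of the right side over $t$ is $F_k+2\sqrt{w_ky_k}$, which does not depend on $e$. By the Courant–Fischer theorem,
$$\tau_k\big((\Theta^{-1}+\tilde S^{-1})^{-1}\big)\le F_k+2\sqrt{w_ky_k}.$$
In view of (5), it remains to prove
$$2\sum_k\sqrt{w_ky_k}\le\operatorname{tr}V+\sum_kw_k\tau_k(Q).\tag{6}$$

**Step 3. Proof of (6).** Use a basis in which $Q$ is diagonal with decreasing entries. Write $V^{1/2}QV^{1/2}=O\Delta^2O^*$, with $O$ orthogonal and $\Delta=\operatorname{diag}(\sqrt{y_j})$.

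Put $\Xi=V^{-1/2}O\Delta^{1/2}$, so that $Q=\Xi\Delta\Xi^*$ and $V=(\Xi^{-1})^*\Delta\Xi^{-1}$. With $\Omega=\operatorname{diag}(w_k^{1/4})\,\Xi$, the right side of (6) equals
$$\sum_{k,j}\sqrt{w_ky_j}\;n_{kj},\qquad n_{kj}=\Omega_{kj}^2+(\Omega^{-1})_{jk}^2.$$

For $i\le l$, let $P_1$ project onto the coordinates $k\ge i$ and $P_2$ onto the coordinates $j\le l$. Writing $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms,
$$\sum_{k\ge i,\ j\le l}n_{kj}=\|P_1\Omega P_2\|_F^2+\|P_2\Omega^{-1}P_1\|_F^2\ge2\|P_1\Omega P_2\Omega^{-1}P_1\|_1\ge2(l-i+1).$$
The last inequality holds because the product fixes every vector of $\operatorname{ran}P_1\cap\Omega(\operatorname{ran}P_2)$, a space of dimension at least $l-i+1$. This bound on $(n_{kj})$ is a special case of a property of symplectic matrices due to Bhatia & Jain (2015).

By monotonicity, $\sqrt{w_k}=\sum_{i\le k}a_i$ and $\sqrt{y_j}=\sum_{l\ge j}b_l$ with $a_i,b_l\ge0$. Hence
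$$\sum_{k,j}\sqrt{w_ky_j}\,n_{kj}\ge2\sum_{i\le l}a_ib_l(l-i+1)=2\sum_k\sqrt{w_ky_k}.\qquad\square$$

## Appendix B Excess Prediction Risk

Here we prove the upper bounds in Theorem 2.1. The case $\theta=\theta_*$ follows from Case 2 because $\mathcal P_\theta\subset\mathcal P$, so we assume $\theta\ne\theta_*$.

### B.1 Setup

Put $N=n\rho_n=\rho_n^{-\vartheta}$, which grows as a positive power of $n$. Fix $\bar\lambda>0$ and a grid point $\lambda\sim\bar\lambda\rho_n$. All order symbols are uniform over $\mathcal P_\theta$, and $\tilde O$ hides powers of $\log n$.

Write $Z=L_\ell^{1/2}X$ and $\beta_0=L_\ell^{1/2}f_0$, and let
$$\xi=Y-\langle Z,f_0\rangle,\qquad T_\ell=E[Z\otimes Z],\qquad S=E[\xi^2Z\otimes Z].$$
Then
$$\|Z\|^2\le\ell\kappa^2,\qquad\|f_0\|\le R,\qquad|\xi|\le1+\kappa R,\qquad E[\xi Z]=0.$$
We abbreviate $\mathcal E(L_\ell^{1/2}f)=\|T_\ell^{1/2}(f-f_0)\|^2$ to $\mathcal E(f)$, and use the norms
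$$|f|=\|(T_\ell+\lambda)^{1/2}f\|,\qquad|f|_*=\|(T_\ell+\lambda)^{-1/2}f\|.$$

The operators $L_C^{1/2}L_\ell L_C^{1/2}$ and $L_C^{1/2}L_KL_C^{1/2}$ differ by rank at most $\ell$, so $\tau_{k+\ell}(T_\ell)\le\tau_k$. By Assumption 3 and Lemma 1.1,
$$E|Z|_*^2=\operatorname{tr}\big[T_\ell(T_\ell+\lambda)^{-1}\big]\le\ell+D(\lambda)=O(N).\tag{7}$$

### B.2 Auxiliary results

**Theorem B.1** (Smale & Zhou, 2007, Lemma 2). Let $V_1,\dots,V_m$ be i.i.d. in a Hilbert space, with $\|V_i\|\le b$. With probability at least $1-\alpha$,
$$\Big\|\frac1m\sum_iV_i-EV_1\Big\|\le\frac{2b\log(2/\alpha)}m+\sqrt{\frac{2E\|V_1\|^2\log(2/\alpha)}m}.$$

**Theorem B.2** (Tropp, 2015, Chapter 7; Minsker, 2017, Section 3). Let $A_1,\dots,A_m$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators, with $\|A_i\|_{op}\le b$ and $EA_i^2\preceq V$ for a nonzero trace class operator $V$. Put $x=\log\{2\operatorname{tr}V/(\alpha\|V\|_{op})\}$. For a universal constant $C_0$, with probability at least $1-\alpha$,
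$$\Big\|\frac1m\sum_iA_i\Big\|_{op}\le C_0\Big(\frac{bx}m+\sqrt{\frac{\|V\|_{op}\,x}m}\Big).$$

Let $\hat S_0=m^{-1}\sum_{I_1}\xi_i^2Z_i\otimes Z_i$ and $\bar Z=(T_\ell+\lambda)^{-1/2}Z$. Apply Theorem B.2 to the centered versions of $\bar Z\otimes\bar Z$ and $\xi^2\bar Z\otimes\bar Z$. We may take $b=O(\ell/\lambda)$ and
$$V=O(\ell/\lambda)\,\{T_\ell(T_\ell+\lambda)^{-1}+\psi_1\otimes\psi_1\}.$$
Also apply Theorem B.1 to $\xi\bar Z$. By (7), with probability $1-O(n^{-2})$ we have, for all $f$,
$$|(\hat T-T_\ell)f|_*\le\delta|f|,\qquad|(\hat S_0-S)f|_*\le\delta|f|,\qquad\Big|\frac1m\sum_{I_1}\xi_iZ_i\Big|_*^2=\tilde O(\lambda),\tag{8}$$
where $\delta=\tilde O(N^{-1/2})$. Until Section B.5 we condition on a first subsample satisfying (8), and take $n$ so large that $\delta\le1/8$.

Since $\tilde f-f_0=(\hat T+\lambda)^{-1}(m^{-1}\sum_{I_1}\xi_iZ_i-\lambda f_0)$, we obtain
$$|\tilde f-f_0|^2=\tilde O(\lambda).\tag{9}$$
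Moreover, $T_\ell+\lambda\preceq2(\hat T+\lambda)$ and $\hat T_{\mathcal U}\succeq\lambda I$. Hence
$$\|(T_\ell+\lambda)^{1/2}W\|_{op}\le2,\qquad\|WT_\ell W-\Pi\|_{op}\le4\delta.\tag{10}$$
In particular $(T_\ell)_{\mathcal U}\succeq(\lambda/2)I$, so $d=\dim\mathcal U=O(N)$ by (7).

Every $G$ that is feasible in Step 2 satisfies $\|I-G\|_{op}\le1$. Therefore
$$\|G\|_{op}\le2,\qquad|WGWh|\le8|h|_*,\qquad\|GWZ\|^2\le4\ell\kappa^2/\lambda.\tag{11}$$

### B.3 Decomposition of risk into bias and variance

Let $\nu$ be the average over $I_2$ in Step 3 minus its conditional mean $T_\ell(f_0-\tilde f)$. Then $\hat f_\lambda-f_0=e_1+e_2+e_3$, where
$$e_1=(W\hat GW\hat T-I)f_0,\qquad e_2=W\hat GW(\hat T-T_\ell)(\tilde f-f_0),\qquad e_3=W\hat GW\nu.$$

The constraint on $\hat G$ gives
$$\lambda\|\Pi e_1\|^2\le\|\hat T^{1/2}\Pi e_1\|^2\le\lambda\|\Pi f_0\|^2.$$
Also $(I-\Pi)e_1=-(I-\Pi)f_0$, and $\hat T\preceq\lambda I$ on $\mathcal U^\perp$. Thus $\|\hat T^{1/2}e_1\|^2$ and $\lambda\|e_1\|^2$ are both at most $\lambda\|f_0\|^2$. By (8),
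$$|e_1|^2\le4\lambda\|f_0\|^2,\qquad\|T_\ell^{1/2}e_1\|^2\le(1+4\delta)\lambda\|f_0\|^2.$$
By (8), (9) and (11), $|e_2|\le8\delta|\tilde f-f_0|=o(\sqrt\lambda)$.

For an operator $S'\succeq0$, write $\mathcal V(G,S')=\operatorname{tr}(GWS'WG^*)$. Let
$$S_*=E^*[(Y^*-\langle Z^*,\tilde f\rangle)^2Z^*\otimes Z^*].$$
The term $e_3$ is conditionally centered, and (10) gives
$$E\big[\|T_\ell^{1/2}e_3\|^2\mid I_1\big]\le(1+4\delta)\,\mathcal V(\hat G,S_*)/n_2.$$

Uniformly over feasible $G$, we have $\mathcal V(G,S)=O(N)$ and $|\mathcal V(G,\hat S_0)-\mathcal V(G,S)|\le16\delta d$. Minkowski's inequality, together with (9) and (11), gives
$$\big|\mathcal V(G,\hat S)^{1/2}-\mathcal V(G,\hat S_0)^{1/2}\big|+\big|\mathcal V(G,S_*)^{1/2}-\mathcal V(G,S)^{1/2}\big|=\tilde O(1).$$
The four versions of $\mathcal V$ therefore differ by $o(N)$, uniformly in $G$. Since $\hat G$ minimizes $\mathcal V(\cdot,\hat S)$,
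$$E[\mathcal E(\hat f_\lambda)\mid I_1]\le\lambda\|f_0\|^2+\frac1n\Phi_\lambda(\hat T_{\mathcal U},S_{\mathcal U})+o(\rho_n).\tag{12}$$

### B.4 Variance

Let $\beta_{\le\ell}$ and $X_{\le\ell}$ be the projections of $\beta_0$ and $X$ onto the span of $\psi_1,\dots,\psi_\ell$. Put $r=\|\beta_{\le\ell}\|_{\mathcal H}$. The definition of $L_\ell$ gives
$$\|f_0\|^2=\|\beta_0\|_{\mathcal H}^2-r^2+r^2/\ell.\tag{13}$$
Fix $B>0$. We show that, uniformly over laws with $\kappa r<B$,
$$\Phi_\lambda(\hat T_{\mathcal U},S_{\mathcal U})\le A(B)\lambda^{-\vartheta}+o(N).\tag{14}$$

Put $u=Y\langle X,\beta_0\rangle$ and $v=-Y\langle X,\beta_{\le\ell}\rangle$. Then $|v|\le\kappa r$ and $|u+v|\le MR\sqrt{\zeta_{\ell+1}}=o(1)$. The definition of $\beta_0$ gives $Eu=Eu^2$. Also $|v|\le B\|X_{\le\ell}\|/M$. Consequently,
$$\xi^2=(1+v)^2+o(1),\qquad E[v(1+v)]=o(1),\qquad\|X-X_{\le\ell}\|^2\le M^2(1-v^2/B^2).\tag{15}$$

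**Case 1.** Use the feasible filter $G=I-\sqrt\lambda\,\hat T_{\mathcal U}^{-1/2}$, and put $\lambda'=(1-4\delta)\lambda$. By (10), $\tau_k(\hat T)/\lambda\le\tau_k(T_\ell)/\lambda'$ for $k\le d$. Thus (10) and (15) give
$$\mathcal V(G,S)\le\{(1+B)^2+o(1)\}\Big\{\ell+\sum_kg(\tau_k/\lambda')\Big\}.$$

Let $j=\lceil1/(1-\theta)\rceil$. We claim that
$$x^\theta\sum_{k>j}\frac{\tau_k}{\tau_k+x}\le c\qquad\text{for all }x>0.$$
We may assume $\tau_j>0$. For $x\le(j-1)\tau_j$, the first $j$ terms of $D(x)$ sum to at least one, so the claim follows from Assumption 3. For $x\ge(j-1)\tau_j$, each $x^\theta\tau_k/(\tau_k+x)$ with $k>j$ is nonincreasing in $x$. This proves the claim.

The definition of $\Lambda_\theta$ now gives $\sum_kg(\tau_k/\lambda')\le j+c\Lambda_\theta(\lambda')^{-\theta}$, and (14) follows.

**Case 2.** Fix $\alpha>0$ and $\gamma\in\Gamma(B)$ with $\int_0^\infty F_\gamma(x^\eta)\,dx<\infty$. Let
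$$S_1=E[(1+v)^2Z\otimes Z],\qquad Q=E[p_\gamma(v)Z\otimes Z].$$
The operator $Q$ is trace class because $|v|\le\kappa r<B$. By (15), replacing $S$ by $S_1$ changes $\Phi_\lambda$ by $o(N)$.

The definition of $F_\gamma$ gives $g(t)S_1-wtQ\preceq F_\gamma(w)T_\ell$ for all $w,t\ge0$. After compression to $\mathcal U$, the right side is at most $(1+4\delta)F_\gamma(w)\hat T_{\mathcal U}$. Apply Lemma 2.1 with
$$w_k=0\quad(k\le\ell),\qquad w_k=\alpha\lambda^{1-\theta_*}/\zeta_k\quad(k>\ell).$$
Compression does not increase eigenvalues, so
$$\Phi_\lambda(\hat T_{\mathcal U},(S_1)_{\mathcal U})\le(1+4\delta)\sum_kF_\gamma(w_k)+\frac1\lambda\sum_kw_k\tau_k(Q).$$

Ky Fan's inequality gives $\sum_{k\ge i}\tau_k(Q)\le\sum_{k\ge i}\langle Q\psi_k,\psi_k\rangle$ for every $i$. Since $(w_k)$ is nondecreasing, summation by parts and (15) give
$$\frac1\lambda\sum_kw_k\tau_k(Q)\le\alpha\lambda^{-\theta_*}E\big[p_\gamma(v)\|X-X_{\le\ell}\|^2\big]\le\alpha\lambda^{-\theta_*}M^2(1+o(1)).$$
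Since $F_\gamma$ is nonincreasing and $(1-\theta_*)/\eta=\theta_*$,
$$\sum_kF_\gamma(w_k)\le\ell(1+B)^2+(1+o(1))\,\lambda^{-\theta_*}(z/\alpha)^{1/\eta}\int_0^\infty F_\gamma(x^\eta)\,dx.$$
As $\alpha$ and $\gamma$ were arbitrary, (14) follows.

### B.5 Out-of-sample risk

We first check that $\hat f_\lambda$ is retained in Step 4. By (7) and (9), the summands in Step 3 have $|\cdot|_*$-norm $\tilde O(\lambda^{-1/2})$ and second moment $O(N)$. Theorem B.1 gives $|\nu|_*=O(\sqrt{\ell\lambda})$ with probability $1-O(n^{-2})$. On this event,
$$\|\hat f_\lambda\|\le R+\lambda^{-1/2}|e_1+e_2+e_3|=O(\sqrt\ell),$$
which is at most $\ell$ for large $n$.

Now condition on the first two subsamples. For each retained candidate $f$, put $h_f=(Y-\langle Z,f\rangle)^2-\xi^2$. Then
$$Eh_f=\mathcal E(f),\qquad|h_f|=\tilde O(1),\qquad Eh_f^2\le\tilde O(1)\,\mathcal E(f).$$
Apply Theorem B.1 and a union bound over at most $n+1$ candidates. With probability $1-O(n^{-2})$, the average of each $h_f$ over $I_3$ is within $\mathcal E(f)/\ell+\tilde O(1/n)$ of $\mathcal E(f)$. Hence
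$$\mathcal E(\hat f)\le(1+o(1))\,\mathcal E(\hat f_\lambda)+\tilde O(1/n).$$

Since $\mathcal E(\hat f)=\tilde O(1)$ always, the exceptional events contribute $\tilde O(n^{-2})$ to the expected risk. By (12) and (14), uniformly over laws with $\kappa r<B$,
$$\rho_n^{-1}E\,\mathcal E(\hat\beta)\le\bar\lambda\|f_0\|^2+A(B)\bar\lambda^{-\vartheta}+o(1).\tag{16}$$

Fix an integer $q$ and put $r_j=jR/q$. Every law has $r\in[r_{j-1},r_j)$ for some $1\le j\le q+1$. Use (13) and (16) with $B=\kappa r_j$, choosing $\bar\lambda$ separately for each $j$. This gives
$$\limsup_n\rho_n^{-1}\sup_{\mathcal P_\theta}E\,\mathcal E(\hat\beta)\le\max_{j\le q+1}\inf_{\bar\lambda>0}\big\{\bar\lambda(R^2-r_{j-1}^2)+A(\kappa r_j)\bar\lambda^{-\vartheta}\big\}.$$
Let $q\to\infty$. Since $A$ is bounded on bounded sets, the closed form in (3) shows that the limit superior of the right side is at most $\mathsf C$.

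For a fixed law, (13) gives $\|f_0\|\to0$. Take $B=2\kappa R$ in (16), let $n\to\infty$, and then let $\bar\lambda\to\infty$. This proves part (c). $\square$

## Appendix C Minimax Lower Bound

### C.1 Setup

Fix $r\in(0,R)$, and put $B=\kappa r$ and $N=n\rho_n$.

A *design* is a triple $(v,a,b)$ of right-continuous step functions on $(0,\infty)$ with finitely many steps. We require $|v|<B$ and $a,b\ge0$, with $a$ and $b$ vanishing outside a compact subset of $(0,\infty)$. With $s=(1+v)^2$ and the convention $0/0=0$, its *gain* is
$$\mathsf G=\int_0^\infty\frac{s\,ab}{s+ab}\,dx.$$
A design is *admissible* if $\int a\,dx<R^2-r^2$ and the following conditions hold:
$$\sup_{\lambda>0}\lambda^\theta\int\frac b{b+\lambda}\,dx<c\qquad\text{when }\theta\le\theta_*,\tag{17}$$
$$\int x^\eta b\,p_\gamma(v)\,dx<zM^2\ \text{ at both endpoints }\gamma\text{ of }\Gamma(B)\qquad\text{when }\theta\ge\theta_*.\tag{18}$$

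**Lemma C.1** For every admissible design,
$$\liminf_n\rho_n^{-1}\inf_{\tilde\beta}\sup_{\mathcal P_\theta}E\,\mathcal E(\tilde\beta)\ge\mathsf G.$$

We prove the lemma in Sections C.2 and C.3, and optimize the design in Section C.4.

### C.2 Least favorable laws

Set $a=b=0$ wherever $sab=0$. This preserves admissibility and the gain. For $k$ in $\mathcal K=\{k:b(k/N)>0\}$, which excludes $1$ for large $n$, define
$$v_k=v(k/N),\quad\sigma_k=1+v_k,\quad t_k=\rho_nb(k/N),\quad h_k^2=\zeta_kM^2(1-v_k^2/B^2),\quad m_k=t_k/h_k^2.$$

For $\gamma\in\Gamma(B)$, Riemann approximation gives
$$\sum_{\mathcal K}m_k\{1+\gamma v_k(1+v_k)\}=\rho_n^{1-\vartheta/\theta_*}\Big\{\frac1{zM^2}\int x^\eta b\,p_\gamma(v)\,dx+o(1)\Big\}.$$
At both endpoints of $\Gamma(B)$, this is eventually at most $1-\varepsilon_0$ for some $\varepsilon_0>0$. For $\theta\ge\theta_*$ this follows from (18), and for $\theta<\theta_*$ the prefactor tends to zero. The same bound then holds at $\gamma=0$.

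Put $v_+=B$ and $v_-=-\min(B,1/2)$. The endpoints of $\Gamma(B)$ are $-1/\{v_\pm(1+v_\pm)\}$. The preceding inequalities therefore give weights $m_\pm\ge0$ with
$$m_++m_-=1-\sum_{\mathcal K}m_k\ge\varepsilon_0,\qquad\sum_{i\in\mathcal K\cup\{+,-\}}m_iv_i(1+v_i)=0.\tag{19}$$

For $\phi=(\phi_k)_{k\in\mathcal K}$ with $\max_k|\phi_k|=O(N^{-1/2})$, let
$$U=\begin{cases}-(v_\pm/r)\psi_1&\text{with probability }m_\pm,\\-(v_k/r)\psi_1\pm h_k\psi_k&\text{with probability }\tfrac12m_k(1\pm h_k\phi_k/\sigma_k),\quad k\in\mathcal K.\end{cases}$$
Let $Y$ be an independent uniform sign, and let $P_\phi$ be the law of $(X,Y)$ with $X=YL_K^{-1/2}U$. The classes are balanced and have the same covariance, $EX=0$, and $\|X\|\le M$.

The sandwich operator of $P_\phi$ is $T_\phi=E[U\otimes U]$. We work on the span of $\psi_1$ and $(\psi_k)_{k\in\mathcal K}$. The diagonal entries of $T_\phi$ are the $t_k$ and
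$$t_1=r^{-2}\sum_{i\in\mathcal K\cup\{+,-\}}m_iv_i^2\ge\varepsilon_0v_-^2/r^2.$$
Its only off-diagonal entries are $-v_kt_k\phi_k/(r\sigma_k)$, in positions $(1,k)$ and $(k,1)$. Since $\sum_{\mathcal K}t_k\phi_k^2=O(\rho_n)$,
$$\|T_0^{-1/2}(T_\phi-T_0)T_0^{-1/2}\|_{op}=O(\sqrt{\rho_n}).\tag{20}$$

It follows that, uniformly in $\lambda>0$,
$$D(\lambda)\le1+(1+o(1))N\int\frac b{b+\lambda/\rho_n}\,dx\le1+(1+o(1))\,\rho_n^{\theta-\vartheta}c'\lambda^{-\theta},$$
where $c'<\infty$ is the supremum in (17). If $\theta\le\theta_*$, then $c'<c$. Otherwise $\rho_n^{\theta-\vartheta}\to0$. In either case Assumption 3 holds for large $n$.

By (19), $EU=rt_1\psi_1+\sum_{\mathcal K}(t_k\phi_k/\sigma_k)\psi_k$. The discriminant direction is $L_K^{1/2}f_\phi$, where $f_\phi=T_\phi^{-1}EU$. Compare it with $\bar f_\phi=r\psi_1+\sum_{\mathcal K}\phi_k\psi_k$. Direct multiplication gives
$$EU-T_\phi\bar f_\phi=\Big(\sum_{\mathcal K}\frac{v_kt_k\phi_k^2}{r\sigma_k}\Big)\psi_1=O(\rho_n)\,\psi_1.$$
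Using (20), the lower bound on $t_1$, and $t_k\asymp\rho_n$ for $k\in\mathcal K$, we obtain
$$\|T_\phi^{1/2}(f_\phi-\bar f_\phi)\|=O(\rho_n),\qquad\|f_\phi-\bar f_\phi\|=O(\sqrt{\rho_n}).\tag{21}$$

### C.3 Bayes risk

We follow the approach of Belitser & Levit (1995) to Pinsker's bound, which uses the van Trees inequality (Gill & Levit, 1995). We need the following form. Suppose a smooth one-parameter model on a finite sample space has Fisher information at most $i_1$, and a smooth compactly supported prior has Fisher information $i_0$. Then every estimator has Bayes mean squared error at least $1/(i_0+i_1)$.

Fix $\varepsilon>0$. Smoothly truncating the standard normal density gives a compactly supported density with second moment at most one and Fisher information at most $1+\varepsilon$. Draw $\omega_k$ independently from it, and put $\phi_k=\{a(k/N)/N\}^{1/2}\omega_k$.

The sum $\sum_k\phi_k^2$ has mean at most $\int a\,dx+o(1)$ and variance $O(1/N)$. By (21) and admissibility, Assumption 2 holds with prior probability tending to one. Hence so does $P_\phi\in\mathcal P_\theta$.

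Given an estimator $\tilde\beta$, let $\tilde\phi_k$ be $\zeta_k^{-1/2}\langle\tilde\beta,\psi_k\rangle$ clipped to the support interval of $\phi_k$. The loss $\mathsf L=\sum_{\mathcal K}t_k(\tilde\phi_k-\phi_k)^2$ is always $O(\rho_n)$. By (20) and (21), it is also at most $(1+o(1))\mathcal E(\tilde\beta)+o(\rho_n)$. Averaging over the data and the prior,
$$E\,\mathsf L\le(1+o(1))\sup_{\phi:\,P_\phi\in\mathcal P_\theta}E_\phi\,\mathcal E(\tilde\beta)+o(\rho_n).$$

Given the other coordinates, the sample has Fisher information
$$\frac{nm_kh_k^2/\sigma_k^2}{1-h_k^2\phi_k^2/\sigma_k^2}=(1+o(1))\frac{nt_k}{\sigma_k^2}$$
about $\phi_k$. The van Trees inequality therefore gives
$$E\,\mathsf L\ge\frac{1-o(1)}{1+\varepsilon}\sum_{\mathcal K}\frac{t_k}{nt_k/\sigma_k^2+N/a(k/N)}=\frac{\rho_n(\mathsf G+o(1))}{1+\varepsilon}.$$
Letting $\varepsilon\to0$ proves Lemma C.1. $\square$

### C.4 Optimizing the design

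By Lemma C.1 and Appendix B, the gains of admissible designs are bounded above.

**Case 1.** Fix a constant value $v\in(0,B)$, and let $\mathsf V$ be the supremum of admissible gains with this $v$.

The pairs $(\int a\,dx,\mathsf G)$ of such designs satisfying (17) form a convex set. To combine two designs, shrink their intervals by factors summing to one and place them side by side. The zero design satisfies the constraint on $\int a\,dx$ strictly. The separating hyperplane theorem therefore gives $\lambda\ge0$ such that
$$\mathsf V\ge\lambda(R^2-r^2)+\int\Big(\frac{s\,ab}{s+ab}-\lambda a\Big)dx$$
for every design with this $v$ that satisfies (17). We have $\lambda>0$, since otherwise taking $b$ small and $a=1/b$ on a long interval makes the right side unbounded.

By (1), optimizing over $a$ turns the integral into $s\int g(b/\lambda)\,dx$. Given a list $(t_i)$, set $b=\lambda t_i$ on disjoint intervals of a common length $h$. Condition (17) becomes
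$$h\lambda^\theta\sup_{x>0}x^\theta\sum_i\frac{t_i}{t_i+x}<c.$$
Taking the supremum over $h$ and the list yields
$$\mathsf V\ge\lambda(R^2-r^2)+(1+v)^2c\,\Lambda_\theta\lambda^{-\theta}.$$
Bound the right side below by its infimum over $\lambda$, and let $v\uparrow B$. This gives the inner infimum in (3).

**Case 2.** Let $\mathsf V$ be the supremum of all admissible gains. Associate with each design the vector consisting of $\int a\,dx$, the two integrals in (18), and $\mathsf G$.

The closure of this set of vectors is convex. Indeed, alternating between two designs in fixed proportions on short intervals approximates any convex combination. The zero design satisfies the three constraints strictly, so separation gives three nonnegative multipliers. Since $p_\gamma$ is affine in $\gamma$, the two multipliers for (18) combine into one. Thus there are $\lambda,\alpha'\ge0$ and $\gamma\in\Gamma(B)$ such that every design satisfies
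$$\mathsf V\ge\lambda(R^2-r^2)+\alpha'zM^2+\int\Big(\frac{s\,ab}{s+ab}-\lambda a-\alpha'x^\eta b\,p_\gamma(v)\Big)dx.$$
Both $\lambda$ and $\alpha'$ are positive. Otherwise, taking $v=0$ and $ab=1$ on a long interval, with the penalized factor small, makes the right side unbounded.

By (1), the pointwise supremum of the integrand is $F_\gamma(\alpha'\lambda x^\eta)$. For fixed values of $(v,a,b)$, the integrand is nonincreasing in $x$. On each cell of a partition, choose a near maximizer for the right endpoint. The resulting designs attain, up to an arbitrarily small error, at least the lower Riemann sums of $F_\gamma(\alpha'\lambda x^\eta)$. Hence
$$\mathsf V\ge\lambda(R^2-r^2)+\alpha'zM^2+(\alpha'\lambda)^{-1/\eta}H(B)\ge\lambda(R^2-r^2)+A(B)\lambda^{-\theta_*}.$$
The last step takes $\alpha=\alpha'z\lambda^{\theta_*}$ in the definition of $A(B)$.

In both cases, Lemma C.1 and the supremum over $r$ give the lower bound $\mathsf C$. Together with Appendix B, this proves part (a).

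If $\theta=\theta_*$, take $v=0$ and let $a=b$ be a sufficiently small positive constant on $[1,2)$. This design is admissible and has positive gain, which proves the lower bound in (b). The proof of Theorem 2.1 is complete. $\square$

## References

Belitser, E. N., & Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Mathematical Methods of Statistics*, 4, 259–273.

Bhatia, R., & Jain, T. (2015). On symplectic eigenvalues of positive definite matrices. *Journal of Mathematical Physics*, 56, 112201.

Cai, T. T., & Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*, 107, 1201–1216.

Delaigle, A., & Hall, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society: Series B*, 74, 267–286.

Efromovich, S., & Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statistica Sinica*, 6, 925–942.

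Gadat, S., Gerchinovitz, S., & Marteau, C. (2020). Optimal functional supervised classification with separation condition. *Bernoulli*, 26, 1797–1831.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Hastie, T., Buja, A., & Tibshirani, R. (1995). Penalized discriminant analysis. *The Annals of Statistics*, 23, 73–102.

Lila, E., Zhang, W., & Rane, S. (2021). Interpretable discriminant analysis for functional data supported on random non-linear domains. arXiv:2112.02712.

Liu, Y., Zhang, H., Chen, Q., & Fang, C. (2025). Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047.

Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics*, 39, 1471–1495.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127, 111–119.

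Pilz, J. (1986). Minimax linear regression estimation with symmetric parameter restrictions. *Journal of Statistical Planning and Inference*, 13, 297–318.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16, 120–133.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, 16, 3475–3486.

Smale, S., & Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26, 153–172.

Sun, X. (2022). *Penalized discriminant analysis for multivariate functional data*. Master's thesis, University of Washington.

Tong, H., & Ng, M. (2018). Analysis of regularized least squares for functional linear regression model. *Journal of Complexity*, 49, 85–94.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 1–230.

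Vaškevičius, T., & Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29, 473–495.

Wang, S., Shang, Z., Cao, G., & Liu, J. S. (2021). Optimal classification for functional data. arXiv:2103.00569.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica*, 48, 817–838.
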